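# A Short Proof that t-SNE Visualizes Well-Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-SNE heuristic draws high-dimensional data in the plane by running gradient descent from a random start. Arora, Hu and Kothari (2018) proved that when the data consists of spherical, well-separated clusters, the early exaggeration phase of t-SNE makes every cluster visible.

We give a short, self-contained proof of their theorem. A single induction shows that each point approaches the *initial* centroid of its cluster, and a bound on one binomial coefficient shows that these centroids are far apart. The proof uses neither the shrinkage lemmas of Linderman and Steinerberger nor the Berry–Esseen theorem. It also gives a stronger statement. For $n$ points in $k$ clusters, no assumption on cluster sizes is needed, the hypothesis $k\ll n^{1/5}$ is dropped, and the exaggeration factor can be of order $\sqrt{kn}\log n$ instead of $k^2\sqrt n\log n$.

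## 1 Introduction

Practitioners often look for clusters in high-dimensional data by inspecting a two-dimensional picture, and t-SNE (van der Maaten and Hinton, 2008) is among the most widely used ways to make one. Its objective is non-convex, so it is not obvious that the picture should reflect the clusters. The first guarantee that it does is due to Arora, Hu and Kothari (2018), cited below as AHK. This paper gives a simpler proof of that guarantee.

**Formalizing Visualization.** We work in the framework of AHK. The input is a dataset $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ whose index set $[n]$ is partitioned into nonempty clusters $\mathcal C_1,\dots,\mathcal C_k$. The algorithm does not know the partition.

**Definition 1.1** (Full visualization). *Points $y_1,\dots,y_n\in\mathbb R^2$ form a* full visualization *of $\mathcal X$ if*
$$\|y_i-y_{i'}\|\le \tfrac12\|y_i-y_j\|\qquad\text{for all }\ell\in[k],\ \ i,i'\in\mathcal C_\ell,\ \ j\notin\mathcal C_\ell .$$

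### 1.1 Our Results

The hypothesis on the data is that of AHK, except that we omit their requirement $|\mathcal C_\ell|\ge0.1n/k$.

**Definition 1.2** (Spherical, well-separated data). *Let $\gamma>0$. The dataset is* $\gamma$-spherical and $\gamma$-well-separated *if there are $b_1,\dots,b_k>0$ such that the following hold for every $\ell\in[k]$ and $i\in\mathcal C_\ell$.*

1. *Every $j\in\mathcal C_\ell\setminus\{i\}$ satisfies $\|x_i-x_j\|^2\ge b_\ell/(1+\gamma)$, and the set*
$$\mathcal N_i:=\{j\in\mathcal C_\ell\setminus\{i\}:\|x_i-x_j\|^2\le b_\ell\}$$
*has at least $0.51|\mathcal C_\ell|$ elements.*
2. *Every $j\in\mathcal C_{\ell'}$ with $\ell'\ne\ell$ satisfies $\|x_i-x_j\|^2\ge(1+\gamma\log n)\max\{b_\ell,b_{\ell'}\}$.*

**Theorem 1.3** (Informal; see Theorem 3.1 and Corollary 3.2). *On $\gamma$-spherical and $\gamma$-well-separated data, t-SNE with exaggeration $\sqrt{kn}\log n\ll\alpha\ll n$ finds a full visualization in $\Theta(n\log n/\alpha)$ iterations, with probability at least $0.99$.*

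This contains the main theorem of AHK (their Theorem 3.1), which assumes in addition that $\alpha\gg k^2\sqrt n\log n$, $k\ll n^{1/5}$ and $|\mathcal C_\ell|\ge 0.1n/k$.

**Proof Technique.** One step of t-SNE averages the points within each cluster and then adds a force of size $O(1/n)$. AHK analyze this noisy process with three separate arguments. A convex hull lemma keeps the points in a small box. A diameter lemma shrinks each cluster down to a noise floor. A third argument bounds the motion of the centroids.

We instead separate the noise from the averaging at the outset, by writing the embedding at time $t$ exactly as
$$\text{initial centroids}\;+\;u^{(t)}\;+\;v^{(t)} .$$
The term $v^{(t)}$ collects the small forces, so it has size $O(t/n)$. The term $u^{(t)}$ undergoes averaging only, so it sums to zero on every cluster at all times. We may therefore subtract a constant from all the averaging weights in a cluster without changing their effect on $u^{(t)}$. Subtracting a small constant lowers the absolute value of at least 51% of the weights by that constant, and raises the others by no more. Hence $u^{(t)}$ decays geometrically. This one estimate replaces all three arguments.

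It remains to separate the initial centroids. We bound their density directly. This avoids the additive error in the Berry–Esseen theorem, which is what leads AHK to assume $k\ll n^{1/5}$.

### 1.2 Related Work

The description of an iteration as averaging plus a small error is due to Linderman and Steinerberger (2017). They proved the convex hull and diameter lemmas that AHK use. From AHK we take two ideas: forces within a cluster preserve its centroid, and random initialization separates the centroids. Our estimate of the affinities (Claim 3.5) is the computation in their Lemma 3.4, redone with explicit constants.

Cai and Ma (2022) show that early exaggeration is asymptotically equivalent to power iteration with a fixed matrix. For disconnected clusters the limit is the projection onto the initial centroids, the same target as ours. Their comparison is in the $\ell_2$ norm and takes the scale of the initialization to zero. We keep the true time-varying matrices, so there is no linearization error to control. Li et al. (2026) adapt the theorem of AHK to an application in mediation analysis, following the original plan of proof. Li and Mossel (2026) study limitations of the global minimizers of the t-SNE objective, which we do not consider.

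Our tools are classical. The splitting into $u^{(t)}$ and $v^{(t)}$ is discrete variation of constants. Bounding a stochastic matrix on zero-sum vectors by shifting its entries is a standard device in the theory of ergodicity coefficients (Dobrushin, 1956; Ipsen and Selee, 2011). Extracting a Bernoulli component to prove anti-concentration is also well known (see Aizenman et al., 2009), and a sharp form of our density bound follows from Ball (1986). We prove everything we use.

## 2 Preliminaries and Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. As in AHK, $a\ll b$ means that $b/a$ exceeds a sufficiently large constant. We write $i\sim j$ when $i$ and $j$ lie in the same cluster.

A *configuration* is a tuple $v=(v_1,\dots,v_n)$ of vectors in $\mathbb R^2$, and $\|v\|_\infty:=\max_i\|v_i\|$. It is *centered* if $\sum_{i\in\mathcal C_\ell}v_i=0$ for every $\ell$. A matrix acts on configurations by $(Av)_i=\sum_jA_{ij}v_j$. If $A$ is *stochastic*, meaning that it has nonnegative entries and unit row sums, then $\|Av\|_\infty\le\|v\|_\infty$.

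**The t-SNE Algorithm.** Given bandwidths $\tau_i>0$, the affinities between distinct input points are
$$p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\tau_i^2)}{\sum_{l\ne i}\exp(-\|x_i-x_l\|^2/2\tau_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.\tag{1}$$
The initial points $y_i^{(0)}$ are independent and uniform on $[-0.01,0.01]^2$. With exaggeration $\alpha$ and step size $h$, the iteration is
$$y_i^{(t+1)}=y_i^{(t)}+h\sum_{j\ne i}\big(\alpha p_{ij}-q_{ij}^{(t)}\big)\,w_{ij}^{(t)}\,\big(y_j^{(t)}-y_i^{(t)}\big),\tag{2}$$
where
$$w_{ij}^{(t)}=\frac1{1+\|y_i^{(t)}-y_j^{(t)}\|^2},\qquad q_{ij}^{(t)}=\frac{w_{ij}^{(t)}}{\sum_{l\ne s}w_{ls}^{(t)}},$$
and the last sum is over ordered pairs. This is Algorithm 1 of AHK. We denote the initial centroids by
$$\mu_\ell:=\frac1{|\mathcal C_\ell|}\sum_{i\in\mathcal C_\ell}y_i^{(0)}.$$

## 3 Full Visualization via t-SNE

We state the result with explicit constants, which we have not tried to optimize.

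**Theorem 3.1.** *Let $\mathcal X$ be $\gamma$-spherical and $\gamma$-well-separated with $k$ clusters. Run t-SNE with $\tau_i^2=\frac\gamma4\min_{j\ne i}\|x_i-x_j\|^2$, $h=1$ and $0<\alpha\le n/15$. Then for every integer $T\ge1600\,n\log n/\alpha$, the output $y^{(T)}$ is a full visualization of $\mathcal X$ with probability at least*
$$1-10^7\,\frac{kT^2}{n}.$$

**Corollary 3.2.** *In the same setting, fix any constant $K>1600$ and suppose that*
$$10^5K\sqrt{kn}\,\log n\le\alpha\le\frac n{15},\qquad 1600\,\frac{n\log n}\alpha\le T\le K\,\frac{n\log n}\alpha .$$
*Then $y^{(T)}$ is a full visualization of $\mathcal X$ with probability at least $0.99$.*

*Proof.* The hypotheses give $T\le10^{-5}\sqrt{n/k}$, so $10^7kT^2/n\le10^{-3}$. ∎

**Remark.** Since $\sqrt k\le k^2$, the corollary covers the whole range $k^2\sqrt n\log n\ll\alpha\ll n$ of AHK, with the same bandwidths, step size, initialization and success probability. As in their proof, the constant in $T=\Theta(n\log n/\alpha)$ is taken large enough for the clusters to shrink.

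Theorem 3.1 follows from two lemmas. The first is deterministic, and the second concerns only the initialization.

**Lemma 3.3** (Points approach their initial centroids). *Take the data and the parameters $\tau_i,h,\alpha$ as in Theorem 3.1. For every initialization in $[-0.01,0.01]^2$, every integer $0\le t\le n/10$, and all $\ell\in[k]$ and $i\in\mathcal C_\ell$,*
$$\|y_i^{(t)}-\mu_\ell\|\le0.03\exp\Big(-\frac{\alpha t}{1600\,n}\Big)+\frac{3t}n .$$

**Lemma 3.4** (Initial centroids are far apart). *For every $r>0$, the probability that $\|\mu_\ell-\mu_{\ell'}\|\le r$ for some $\ell\ne\ell'$ is at most $16000\,knr^2$.*

*Proof of Theorem 3.1.* We may assume $T\le n/10$, since otherwise the stated bound is negative. Put $\rho:=4T/n$. By Lemma 3.3, each $y_i^{(T)}$ lies within $0.03/n+3T/n\le\rho$ of the initial centroid of its cluster. By Lemma 3.4, these centroids are pairwise more than $6\rho$ apart, except with probability at most
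$$16000\,kn\,(24T/n)^2\le10^7kT^2/n.$$
When they are, points in the same cluster are at distance at most $2\rho$, and points in different clusters are at distance more than $4\rho$. ∎

### 3.1 Proof of Lemma 3.3

The geometry of the data enters only through the following bounds. They come from substituting Definition 1.2 into (1), which we do in Appendix A.

**Claim 3.5.** *Let $i$ belong to a cluster of size $m$, and let $j\ne i$. Then*
$$p_{ij}\le\frac{15}{mn}\ \text{ if }j\sim i,\qquad p_{ij}\ge\frac1{16mn}\ \text{ if }j\in\mathcal N_i,\qquad p_{ij}\le\frac1{n^3}\ \text{ if }j\not\sim i .$$

*Proof of Lemma 3.3.* Write (2) as $y^{(t+1)}=A^{(t)}y^{(t)}+f^{(t)}$. Here $A^{(t)}_{ij}:=\alpha p_{ij}w_{ij}^{(t)}$ for distinct $i\sim j$, the entries with $i\not\sim j$ are zero, the diagonal makes each row sum to $1$, and
$$f_i^{(t)}:=\sum_{j\not\sim i}\alpha p_{ij}w_{ij}^{(t)}\big(y_j^{(t)}-y_i^{(t)}\big)-\sum_{j\ne i}q_{ij}^{(t)}w_{ij}^{(t)}\big(y_j^{(t)}-y_i^{(t)}\big).$$
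By Claim 3.5, the off-diagonal entries in a row sum to at most $15\alpha/n\le1$, so $A^{(t)}$ is stochastic. It is also symmetric and block diagonal, with one block per cluster. Hence it maps centered configurations to centered configurations. It also fixes the configuration $\bar y$ given by $\bar y_i:=\mu_\ell$ for $i\in\mathcal C_\ell$. Consequently
$$y^{(t)}=\bar y+u^{(t)}+v^{(t)},$$
where
$$\begin{aligned}u^{(0)}&:=y^{(0)}-\bar y,&\qquad u^{(t+1)}&:=A^{(t)}u^{(t)},\\ v^{(0)}&:=0,&v^{(t+1)}&:=A^{(t)}v^{(t)}+f^{(t)},\end{aligned}$$
and every $u^{(t)}$ is centered. It suffices to show, by induction on $t\le n/10$, that
$$\|u^{(t)}\|_\infty\le0.03\Big(1-\frac\alpha{1600\,n}\Big)^t\qquad\text{and}\qquad\|v^{(t)}\|_\infty\le\frac{3t}n.\tag{3}$$

For $t=0$ this holds because the initial square has diameter less than $0.03$. Suppose (3) holds at some $t\le n/10$. Then $\|y^{(t)}\|_\infty\le0.02+0.03+0.3<\frac12$, so for all $i\ne j$,
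$$\|y_i^{(t)}-y_j^{(t)}\|\le1,\qquad\tfrac12\le w_{ij}^{(t)}\le1,\qquad q_{ij}^{(t)}\le\frac2{n(n-1)}.\tag{4}$$

*The bound on $v$.* By (4) and Claim 3.5, $\|f^{(t)}\|_\infty\le\alpha/n^2+2/n\le3/n$. Since $A^{(t)}$ is stochastic, $\|v^{(t+1)}\|_\infty\le3(t+1)/n$.

*The bound on $u$.* Let $i$ belong to a cluster $\mathcal C$ of size $m$, and put $\delta:=\alpha/(32mn)$. Because $u^{(t)}$ is centered,
$$u_i^{(t+1)}=\sum_{j\in\mathcal C}\big(A_{ij}^{(t)}-\delta\big)\,u_j^{(t)} .$$
By (4) and Claim 3.5, $A_{ij}^{(t)}\ge\delta$ for all $j\in\mathcal N_i$, and there are at least $0.51m$ such $j$. Therefore
$$\sum_{j\in\mathcal C}\big|A_{ij}^{(t)}-\delta\big|=\sum_{j\in\mathcal C}\Big(A_{ij}^{(t)}+\delta-2\min\{A_{ij}^{(t)},\delta\}\Big)\le1+\delta m-1.02\,\delta m=1-\frac\alpha{1600\,n}.$$
The triangle inequality now gives $\|u^{(t+1)}\|_\infty\le\big(1-\frac{\alpha}{1600n}\big)\|u^{(t)}\|_\infty$. So (3) holds at $t+1$. ∎

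### 3.2 Proof of Lemma 3.4

We use the familiar bound $2^{-m}\binom ms\le1/\sqrt m$. To check it, note that the maximum over $s$ equals $\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j}$, whose square is at most $\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j+1}\le\frac1m$.

*Proof of Lemma 3.4.* Let $m=|\mathcal C_\ell|$. A uniform variable on $[0,2]$ is the sum of a fair bit $B\in\{0,1\}$ and an independent uniform variable $V$ on $[0,1]$. So each coordinate of $\mu_\ell$ is distributed as $(S-m)/(100m)$, where
$$S=(B_1+\dots+B_m+V_1)+(V_2+\dots+V_m)$$
and all the summands are independent. The first bracket has density $2^{-m}\binom m{\lfloor x\rfloor}\le1/\sqrt m$ at $x\in[0,m+1)$. Adding an independent variable cannot raise the supremum of a density, so $S$ also has density at most $1/\sqrt m$.

Each coordinate of $\mu_\ell$ thus has density at most $100\sqrt m$. The two coordinates are independent, so $\mu_\ell$ has density at most $10^4m$ in the plane. For $\ell'\ne\ell$, the centroid $\mu_{\ell'}$ is independent of $\mu_\ell$, and conditioning on it gives
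$$\Pr\big[\|\mu_\ell-\mu_{\ell'}\|\le r\big]\le10^4|\mathcal C_\ell|\cdot\pi r^2\le32000\,|\mathcal C_\ell|\,r^2.$$
The sum of these bounds over ordered pairs $(\ell,\ell')$ is at most $32000\,knr^2$, and it counts each event twice. The lemma follows by a union bound. ∎

## 4 Conclusion

The full visualization theorem comes down to comparing two lengths. After $\Theta(n\log n/\alpha)$ iterations, every point is within $O(\log n/\alpha)$ of the initial centroid of its cluster. With probability $0.99$, these centroids are $\Omega(1/\sqrt{kn})$ apart. The first length is much smaller than the second once $\alpha\gg\sqrt{kn}\log n$.

AHK derive their full visualization results for Gaussian and log-concave mixtures from the statement of their main theorem, so the present proof serves for those applications as well. Their partial visualization theorem for concentric Gaussians is a separate result, which we have not treated.

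# Appendix

## A Proof of Claim 3.5

Let $i\in\mathcal C_\ell$, and write $m=|\mathcal C_\ell|$ and $b=b_\ell$. By Definition 1.2, the set $\mathcal N_i$ is nonempty and $\min_{j\ne i}\|x_i-x_j\|^2$ lies between $b/(1+\gamma)$ and $b$. Hence
$$\frac{\gamma b}{2(1+\gamma)}\le2\tau_i^2\le\frac{\gamma b}2 .$$
Rescaling the numerator and denominator in (1), we have $p_{j|i}=g_j/G$, where
$$g_j:=\exp\Big(\frac{b-\|x_i-x_j\|^2}{2\tau_i^2}\Big),\qquad G:=\sum_{j\ne i}g_j .$$
For $j\ne i$, Definition 1.2 gives three bounds.

- If $j\sim i$, then $b-\|x_i-x_j\|^2\le\gamma b/(1+\gamma)$, so $g_j\le e^2$.
- If $j\in\mathcal N_i$, then $b-\|x_i-x_j\|^2\ge0$, so $g_j\ge1$.
- If $j\not\sim i$, then $b-\|x_i-x_j\|^2\le-\gamma b\log n$, so $g_j\le n^{-2}$.

It follows that $\max\{1,\,0.51m\}\le G\le e^2(m-1)+1/n\le8m$. Since $e^2/0.51<15$, in the three cases we have respectively
$$p_{j|i}\le\frac{15}m,\qquad p_{j|i}\ge\frac1{8m},\qquad p_{j|i}\le\frac1{n^2}.$$
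The two upper bounds also hold for $p_{i|j}$, by exchanging the roles of $i$ and $j$. For the lower bound we use $p_{i|j}\ge0$. Substituting into $p_{ij}=(p_{j|i}+p_{i|j})/(2n)$ proves the claim. ∎
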